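\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\begin{center}
\large\bf Estimating the utilization distribution when GPS failures depend on location: minimax rates and optimal on--off sampling
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
GPS collars fail more often in some habitats than in others, so the recorded locations of an animal do not follow its utilization distribution. We determine how well this bias can be removed from the track alone, and how the battery should be spent to remove it.
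The animal follows a reflected Brownian motion with unit diffusion coefficient and unknown gradient drift, in an unknown smooth home-range in $\R^d$, $d\ge2$. Given the path, fixes succeed independently, with a probability that is an unknown measurable function of the position, bounded away from zero.
We consider $n$ attempts, made in separated windows that hold a fixed number (at least two) of attempts at lag $\Delta$, with $\Delta$ bounded and at least $(\log n/n)^{2/d}$. For a positive $s$-H\"older density, $s>2$ not an integer, the minimax rate in the supremum norm away from the boundary is
\[
\max\big\{(\log n/n)^{s/(2s+d)},\ (\Delta\log n/n)^{s/(2s+d+2)}\big\}.
\]
Short bursts therefore attain the rate of an independent sample without failures. A lower bound for all preset schedules shows that bursts are necessary. Sampling at a fixed frequency is polynomially slower, and fixes spaced widely enough to be nearly independent admit no uniformly consistent estimator. We also obtain rates for the core-areas and the drift.
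\end{abstract}

\section{Introduction}

The home-range of an animal is the region it uses in its ordinary activities (Burt, 1943). Its utilization distribution says how its time is shared out within that region, and the upper level sets of the utilization density are the core-areas. These objects are now estimated from GPS tracks, often by kernel methods adjusted for autocorrelation (Fleming et al., 2015). An asymptotic theory is available when the movement is a reflected Brownian motion (Cholaquidis et al., 2016) or a reflected Brownian motion with drift, RBMD for short (Cholaquidis et al., 2021a). The home-range is then the domain $S$ of the process, and the utilization density is its stationary density $g$.

A battery allows a limited number of fixes. With this in mind, Cholaquidis et al.\ (2021b) studied the on--off scheme, in which the device works during periods of length $\delta_1$ separated by pauses of length $\delta_2$. They proved consistency for estimators of $S$ and $g$. They read their results as support for a rule of Noonan et al.\ (2019): what counts in a track is the equivalent number of independent locations. They left open the choice of $\delta_1$ and $\delta_2$, and proposed extending the model to random interruptions, such as fixes lost through connection problems.

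The difficulty with lost fixes is that vegetation and terrain block the signal, so the losses depend on where the animal is. If an attempt at $x$ succeeds with probability $q(x)$, the recorded locations have density proportional to $qg$, and this is what a kernel estimator recovers. A heavily used forest looks like a lightly used meadow. One remedy is to model $q$ from test collars placed in the field (Frair et al., 2004). Another is to fit parametric models of habitat selection and detection jointly (Nielson et al., 2009). We ask what can be done with no test collars and no model for $q$, and which schedule does it best.

We answer both questions, up to constant factors, for the RBMD with a smooth density and a smooth boundary. The function $q$ is bounded below and otherwise arbitrary. The error is measured uniformly at a fixed distance from the boundary. Theorem~\ref{main} gives the minimax rate of the on--off scheme as a function of the lag $\Delta$ between the attempts of a window. The rate changes when the distance $\sqrt\Delta$ travelled between two attempts reaches the usual bandwidth of density estimation. For a wide range of shorter lags, not knowing $q$ costs only a constant factor. For longer lags the rate deteriorates. Theorem~\ref{lower} gives a lower bound for every preset schedule, in terms of a new effective sample size. It implies that a schedule is rate optimal only if a positive fraction of its attempts come in bursts. So the rule of independent locations fails here, because the autocorrelation is what distinguishes $g$ from $q$.

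Several ideas that we use have a history. Repeating a visit quickly in order to learn a detection probability is the principle of the robust design of Pollock (1982) and of occupancy surveys (MacKenzie et al., 2002). There the target does not change between visits. Identification under outcome-dependent missingness by means of a correlated auxiliary variable is studied by d'Haultf\oe uille (2010); the neighbouring fix plays that role here. For diffusions sampled at a fixed lag without losses, Gobet et al.\ (2004) found the minimax rates in dimension one, and Chorowski (2018) treated several sampling frequencies together. Nickl (2024) and Alberti et al.\ (2024) proved stability estimates and rates for the diffusivity in higher dimensions, with a known domain and a uniform stationary law. More recently, Dupont et al.\ (2026) fitted Langevin movement models to irregular and noisy tracks, and Huang (2026) estimated the drift of continuously observed diffusions censored by convex sets. We know of no earlier nonparametric rate for the utilization distribution under unknown location-dependent failures.

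\section{Some Preliminaries}

We write $\mu$ for Lebesgue measure, $B(x,\eps)$ for a closed ball, $B(A,\eps)$ for the closed $\eps$-neighbourhood of a set $A$, and $d_H$ for the Hausdorff distance. The inner parallel set is $S^{(\eps)}=\{x:B(x,\eps)\subset S\}$. For non-integer $a>0$, $[\phi]_a$ is the H\"older seminorm of order $a-\lfloor a\rfloor$ of the derivatives of order $\lfloor a\rfloor$, and $\|\phi\|_{C^a}$ is the full H\"older norm. The $N(0,tI_d)$ density is $\varphi_t$, and
\[
G_t(x,y)=t^{-d/2}e^{-|x-y|^2/(3t)},\qquad E(x,y)=e^{-|x-y|}.
\]
We fix $d\ge2$, a non-integer $s>2$, an integer $k\ge2$, and numbers $q_0\in(0,1)$, $\rho\in(0,1/2]$ and $M\ge1$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on these quantities. All statements involving $n$ are for $n$ large enough.

\begin{definition}
A pair $(S,f)$ is \emph{regular} if $\|f\|_{C^s(\R^d)}\le M$ and $S=\{F\ge0\}$ is non-empty and compact, for some $F$ with $\|\nabla F\|_{C^s(\R^d)}\le M$ and $|F|+|\nabla F|\ge1/M$. Let $\mathcal F$ be the class of such functions $f$. Let $\mathcal S$ be the class of such sets $S$ that are connected and contained in $B(0,M)$. The parameter space $\Theta$ consists of the triples $(S,f,q)$ with $S\in\mathcal S$, $f\in\mathcal F$, $\int_Se^{-f}=1$ and $q:S\to[q_0,1]$ measurable. We always put $g=e^{-f}$.
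\end{definition}

We take $M$ so large that $B(0,1)\in\mathcal S$ and $|\log\mu(B(0,1))|\le M-1$. The set in a regular pair has a uniformly $C^{s+1}$ boundary, and a ball of radius $c$ rolls freely on each side of it. In particular $S\cap B(x,\varrho)$ contains a ball of radius $c\varrho$ for $x\in S$ and $\varrho\le1$. Taylor's formula then gives, for $j<a$,
\begin{equation}\label{interp}
|\nabla^j\phi(x)|\lesssim \varrho^{-j}\sup|\phi|+\varrho^{a-j}[\phi]_a,
\end{equation}
where the supremum and the seminorm are taken on $S\cap B(x,\varrho)$.

\subsection{Outline of the argument}

Let $m=qg\ind_S$, and let $r_t$ be the transition density of the process with respect to $g(y)dy$. A successful fix has sub-probability density $m(x)$. Two successful fixes at lag $\Delta$ have sub-probability density
\begin{equation}\label{pair}
m(x)\,m(y)\,r_\Delta(x,y).
\end{equation}
Fixes from distant windows are nearly independent. Comparing pairs within a window with pairs across windows therefore eliminates $m$ and leaves $r_\Delta$, which does not involve $q$. Since $m$ has no smoothness, the comparison has to be made without estimating $m$ pointwise.

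For short lags, $r_\Delta(x,x)$ is close to $\varphi_\Delta(0)/g(x)$, and this leads to a local estimator. For longer lags, recovering $g$ from $r_\Delta$ is a non-local inverse problem. We solve it with a stability estimate that is uniform in $\Delta$ (Proposition~\ref{stab}). For the lower bound we perturb $g$ while keeping $m$ fixed, and we hide most of the perturbation by slightly moving the lost locations.

\subsection{Reflected Brownian motion with drift}

For a regular pair, the RBMD is the solution in $S$ of
\[
dX_t=dB_t-\tfrac12\nabla f(X_t)\,dt+\mathbf n(X_t)\,d\xi_t,
\]
where $\mathbf n$ is the inner normal and $\xi$ is the boundary local time. Its generator is $L=(2g)^{-1}\dv(g\nabla\,\cdot\,)$ with the Neumann condition. Its semigroup is $P_t\phi(x)=\int_Sr_t(x,y)\phi(y)g(y)dy$, and $r_t$ is symmetric. We write $\dot r_t=\partial_tr_t=Lr_t$. The following facts are standard.

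\begin{proposition}\label{heat}
Let $(S,f)$ be regular and $0<t\le2$.
\begin{itemize}
\item[a)] For $j\le s+1$, $|\nabla_x^jr_t(x,y)|\lesssim t^{-j/2}G_t(x,y)$. The seminorm $[r_t(\cdot,y)]_{s+1}$ on $S\cap B(x,\sqrt t)$ is at most $Ct^{-(s+1)/2}G_t(x,y)$.
\item[b)] If $\Phi\in C^s(S)$ satisfies the Neumann condition, then $\|P_t\Phi-\Phi\|_{C^2}\lesssim t^{c}\|\Phi\|_{C^s}$.
\item[c)] There is a constant $\lambda_0>0$ such that, if also $S\in\mathcal S$ and $\int_Sg=1$, then $L$ has spectral gap at least $\lambda_0$, and $|r_\tau-1|\lesssim e^{-\lambda_0\tau}$ for $\tau\ge1/M$.
\end{itemize}
The constants in a) and b) do not depend on the diameter of $S$.
\end{proposition}

Indeed, $S$ has a uniformly bounded Sobolev extension operator and $g$ is bounded above and below. Davies' method (Davies, 1989, Section 3.2) then gives $r_t(x,y)\lesssim t^{-d/2}\exp\{-|x-y|^2/(2.5\,t)\}$. Parts a) and b) follow from the local Schauder estimates for the Neumann problem (Ladyzhenskaya et al., 1968, Chapter IV, \S\S5 and 10), applied in a) at scale $\sqrt t$. For non-integer $a\in(2,s+1]$, these estimates bound the parabolic H\"older norm of order $a$ of a solution on a cylinder. The bound involves, on a larger cylinder, the supremum of the solution, the norm of order $a-2$ of the source, and the $C^a$ norm of the initial datum if the cylinder reaches time zero. Part c) follows from a) and the uniform Poincar\'e inequality for connected domains with the uniform cone property in a fixed ball (Boulkhemair and Chakib, 2007).

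\section{The On--Off Model with Lost Fixes}

\begin{definition}
Let $(S,f,q)\in\Theta$ and let $X$ be the stationary RBMD.
\begin{itemize}
\item A \emph{schedule} is a deterministic sequence $t_1<\dots<t_n$ of attempts. Its gaps are $\Delta_i=t_{i+1}-t_i$.
\item Given $X$, the attempts succeed independently, the $i$th with probability $q(X_{t_i})$. We observe $X_{t_i}$ on success and the symbol $\dagger$ on failure.
\item An \emph{on--off schedule} consists of $p$ windows, each with $k$ attempts at lag $\Delta$, separated by pauses of length $\delta_2$. Thus $n=kp$ and $\delta_1=(k-1)\Delta$.
\end{itemize}
The minimax risk of a schedule is
\[
\mathcal R=\inf_{\hat g}\ \sup_{(S,f,q)\in\Theta}\ \E\sup_{x\in S^{(\rho)}}|\hat g(x)-g(x)|.
\]
\end{definition}

The number $n$ measures the battery. The choice $\delta_2=\Delta$ gives sampling at a constant frequency. Put
\[
h_n=\Big(\frac{\log n}{n}\Big)^{\frac1{2s+d}},\qquad
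\psi_n(\Delta)=\max\Big\{h_n^s,\ \Big(\frac{\Delta\log n}{n}\Big)^{\frac s{2s+d+2}}\Big\}.
\]
The two terms agree at $\Delta=h_n^2$. The first is the classical minimax rate in the supremum norm for $n$ independent observations from $g$ (Khasminskii, 1978).

\begin{theorem}\label{main}
Consider an on--off schedule with $\delta_2\ge1/M$ and $(\log n/n)^{2/d}\le\Delta\le M$.
\begin{itemize}
\item[a)] We have $\mathcal R\asymp\psi_n(\Delta)$. For every parameter in $\Theta$, the estimator of Section~\ref{est} satisfies
\begin{equation}\label{hp}
\sup_{S^{(\rho)}}|\hat g-g|\le C\psi_n(\Delta)\quad\text{with probability at least }1-1/n.
\end{equation}
\item[b)] If also $\Delta\le h_n^2$, then \eqref{hp} remains true for every measurable $q:S\to[0,1]$ whose average over each ball of radius $h_n/2$ contained in $S$ is at least $q_0$.
\end{itemize}
\end{theorem}

\begin{remark}
Part b) allows $q$ to be the indicator of an unknown set, such as the gaps in a canopy. The density is then estimated at the optimal rate even at places where no fix is ever obtained.
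\end{remark}

For an arbitrary schedule, define the \emph{effective sample size at resolution $h$} by
\[
N(h)=1+\sum_{i=1}^{n-1}e^{-\lambda_0\Delta_i}\min\Big\{1,\frac{h^2}{\Delta_i}\Big\}.
\]
Unlike the usual effective sample size, it decreases as the fixes are moved apart.

\begin{theorem}\label{lower}
For every schedule and every $h\in(0,1/10]$ such that $h^{2s+d}N(h)\le\log(1/h)$, we have $\mathcal R\ge ch^s$. This holds even if $S$ is known to be the unit ball.
\end{theorem}

Together, the two theorems solve the design problem at the level of rates.

\begin{corollary}\label{design}
\begin{itemize}
\item[a)] Every schedule has $\mathcal R\ge ch_n^s$. If $\mathcal R\le Ah_n^s$, then at least $c_An$ of its gaps are at most $C_Ah_n^2$.
\item[b)] Let the study have duration $T\ge n$, with $n$ even. The on--off schedule spanning $[0,T]$ with $k=2$ and $\Delta=(\log n/n)^{2/(d+4)}$ has $\mathcal R\le Ch_n^s$.
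\item[c)] For $T\ge n$, equally spaced attempts spanning $[0,T]$ have $\mathcal R\ge c(\log n/n)^{s/(2s+d+2)}$. If $T\ge\lambda_0^{-1}n\log n$, they have $\mathcal R\ge c$.
\end{itemize}
\end{corollary}

The schedule in b) does not depend on $s$. In the plane, with $s$ close to $2$, it gives an error of about $n^{-1/3}$. Equal spacing, with the same battery and duration, gives at best about $n^{-1/4}$.

\subsection{Estimation of the core-areas and the drift}

\begin{corollary}\label{core}
Assume the setting of Theorem~\ref{main}~a).
\begin{itemize}
\item[a)] Let $\lambda,a>0$ be such that $g$ takes the value $\lambda$ in $S$, the set $\{x\in S:|g(x)-\lambda|\le a\}$ lies in $S^{(2\rho)}$, and $|\nabla g|\ge a$ on this set. Then there is an estimator $\hat g$ such that, with probability at least $1-1/n$,
\[
d_H\big(\partial\{\hat g>\lambda\}\cap S^{(\rho)},\ \{x\in S:g(x)=\lambda\}\big)\le C\psi_n(\Delta)/a.
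\]
\item[b)] The minimax risk for the drift $-\frac12\nabla f$, in the supremum norm on $S^{(\rho)}$, is of order $\psi_n(\Delta)^{(s-1)/s}$.
\end{itemize}
\end{corollary}

\section{The Estimators}\label{est}

Let $U_i,V_i$ be the outcomes of the first two attempts of window $i$. Any summand that involves an outcome $\dagger$ is zero. Let $\mathcal I_1,\mathcal I_2,\mathcal I_3$ be consecutive blocks of $n_0=\lfloor p/3\rfloor$ windows, and put $\ell=\sqrt\Delta$. When a step below has no solution, we set $\hat g=1$. Thus $|\log\hat g|\le M$ in all cases.

\subsection{Short lags}\label{short}

Let $\Delta\le h_n^2$ and $h=h_n$. For $x_0\in n^{-1}\mathbb Z^d$, put $\xi=(x-x_0)/h$ and $z=(y-x)/\ell$. Let $\mathbf p(x,y)$ be the vector of monomials in $(\xi,z)$ of degree at most $\lfloor s\rfloor$, starting with $1$, multiplied by $\ind\{|\xi|\le1,|z|\le1\}$. Define
\[
\hat{\mathbf b}=\frac1{n_0h^d}\sum_{i\in\mathcal I_3}\mathbf p(U_i,V_i),\qquad
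\hat\Gamma=\frac1{n_0^2h^d}\sum_{i\in\mathcal I_1,\,j\in\mathcal I_2}(\mathbf p\mathbf p^\top)(U_i,U_j)\,\varphi_\Delta(U_i-U_j),
\]
and let $\hat H(x_0)$ be the first coordinate of $\hat\Gamma^{-1}\hat{\mathbf b}$. This statistic estimates $H_f(x_0,x_0)$, where
\begin{equation}\label{FK}
H_f(x,y)=e^{(f(x)+f(y))/2}\ \E\exp\Big\{-\Delta\int_0^1\mathcal V_f\big((1-\tau)x+\tau y+\ell B^0_\tau\big)d\tau\Big\}.
\end{equation}
Here $B^0$ is a standard Brownian bridge and $\mathcal V_f=\frac18|\nabla f|^2-\frac14\dv\nabla f$. For each $x$, choose $f_x\in\mathcal F$ minimizing, up to $1/n$,
\[
\max\big\{|H_{f_x}(x_0,x_0)-\hat H(x_0)|:\ x_0\in n^{-1}\mathbb Z^d\cap B(x,\rho/4)\big\},
\]
and set $\hat g(x)=e^{-f_x(x)}$.

\begin{remark}
Since $H_f(x,x)=1/g(x)+O(\Delta)$, the minimization is unnecessary when $\Delta\le h_n^s$. By \eqref{Hhat} below, the explicit estimator $1/\hat H$, evaluated at the nearest grid point, then satisfies \eqref{hp}. In the plane this covers all lags between $\log n/n$ and $(\log n/n)^{1/2}$.
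\end{remark}

\subsection{Long lags}\label{long}

Let $h_n^2<\Delta\le M$ and $h=(\Delta\log n/n)^{1/(2s+d+2)}$, so that $h_n\le h\le\ell$. Put $D=\lfloor s\rfloor+1$.

\emph{The home-range.} Let $b=(C_0\log n/n)^{1/(s+d)}$. A \emph{slab} is a set that, after a permutation of the coordinates, has the form
\[
\{(z',z_d):|z'-y'|\le b,\ |z_d-Q(z'-y')|\le b^{s+1}\},
\]
where $Q$ is a polynomial of degree at most $D$ with coefficients bounded by $C_1$. The constants $C_0,C_1$ are large. Let $\hat S$ be a member of $\mathcal S$ that contains all the successful $U_i$, $i\in\mathcal I_1$, and such that every slab contained in $\hat S$ contains one of them.

\emph{Change of units.} We now measure length in units of $\ell$ and time in units of $\Delta$, keeping the same symbols. Sets and observations are divided by $\ell$, and $f$, $m$ and the members of $\mathcal F$ are composed with $x\mapsto\ell x$. Regular pairs remain regular, possibly with a larger $M$. In the new units,
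\begin{equation}\label{scaled}
U_i\sim\ell^dm(x),\qquad (U_i,V_i)\sim\ell^dm(x)m(y)r_1(x,y),\qquad [f']_s\lesssim\ell^s\quad(f'\in\mathcal F).
\end{equation}
For a small constant $\eta_0$, choose an integer $J$ with $\eta:=2^{-J}\in(\eta_0h/(2\ell),\,\eta_0h/\ell]$, and put
\[
\sigma=\Big(\frac{\log n}{n\ell^d\eta^d}\Big)^{1/2}\asymp\eta_0^{-d/2}\,\frac{h^{s+1}}\ell .
\]
Take nested partitions $\mathcal P_0,\dots,\mathcal P_J$ of $\hat S$ such that each cell $A\in\mathcal P_j$ has diameter at most $C2^{-j}$ and contains a ball $B(x_A,c2^{-j})$. They are provided by the dyadic cubes of Hyt\"onen and Kairema (2012, Theorem 2.2), with levels repeated as needed. The \emph{monomials of $A$} are the monomials in $2^j(x-x_A)$, multiplied by $\ind_A$.

\emph{Weights.} Let $\hat m=(n_0\ell^d)^{-1}\sum_{i\in\mathcal I_2}\delta_{U_i}$. On each $A\in\mathcal P_J$, let $a$ be the polynomial of degree at most $2D$ such that
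\begin{equation}\label{quad}
\int_AQ\,a\,d\hat m=\int_AQ\,d\mu\quad\text{for all polynomials $Q$ of degree at most }2D.
\end{equation}
Put $a=0$ outside $\hat S$, and $\hat\mu=a\hat m$. These weights take the place of $1/m$.

\emph{The fit.} A \emph{test function} $\kappa(x,y)$ is the product of a monomial of $A\in\mathcal P_i$ in $x$ and a monomial of $A'\in\mathcal P_j$ in $y$, both of degree at most $D$, where $i+j\le J$. This is a sparse grid in the sense of Smolyak (1963). Put
\[
\mathcal T(\kappa)=\frac1{n_0\ell^d}\sum_{l\in\mathcal I_3}a(U_l)a(V_l)\kappa(U_l,V_l),\qquad
\mathcal C(f')=\max_\kappa\frac{\big|\mathcal T(\kappa)-\iint\kappa\,r'_1\,d\hat\mu\,d\hat\mu\big|}{\mu(A)\mu(A')\{\sigma E(x_A,x_{A'})+\sigma^2\}},
\]
where $r'$ is the kernel of $(\hat S,f')$. Let $\hat f\in\mathcal F$ satisfy $\mathcal C(\hat f)\le\inf_{\mathcal F}\mathcal C+1$. The estimator is $\hat g=e^{-\hat f}$, read in the original units.

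\section{Concluding Remarks}

In the model studied here, the bias due to location-dependent failures can be removed without calibration data. The cost in rate depends on the schedule, and suitable bursts reduce it to a constant factor. This gives a statistical reason to use the on--off scheme in addition to the saving of battery.

Our design results concern the utilization density. They do not address the best schedule for the Hausdorff estimation of $S$, for which Lemma~\ref{dom} gives only the bound that we need. The estimators use the smoothness class and the known diffusion coefficient, and the estimator for long lags is not designed for fast computation. We have not treated lags below $(\log n/n)^{2/d}$, schedules that react to the data, location errors, or failures that remain dependent given the path. A diffusion coefficient that varies with the habitat would be a natural next step.

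\section{Appendix}

We say that an event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-Cn^{-2}$. Since $\hat g$ is bounded, \eqref{hp} implies the upper bound on $\mathcal R$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{bern}
Let $\mathcal I$ be one of the three blocks. Let $\phi$ be a function of $(U,V)$ with $|\phi|\le1$, which may depend on the earlier blocks. Let $\bar\phi$ and $v^2$ be the integrals of $\phi$ and $\phi^2$ under the law of $(U_1,V_1)$. For each $A>0$, with probability at least $1-2n^{-A}$,
\[
\Big|\frac1{n_0}\sum_{i\in\mathcal I}\phi(U_i,V_i)-\bar\phi\Big|\le C_A\Big(v\sqrt{\frac{\log n}n}+\frac{\log n}n\Big).
\]
No lower bound on $q$ is needed.
\end{lemma}

\begin{proof}
Condition on the path and the outcomes up to the end of window $i$. By Proposition~\ref{heat}~c), the law of window $j>i$ then has density $1+O(e^{-c(j-i)})$ with respect to its stationary law. So the conditional mean of $\phi(U_j,V_j)-\bar\phi$ is $O(ve^{-c(j-i)})$. The Doob martingale of the centred sum therefore starts at $O(v)$ and has increments $\phi(U_i,V_i)+O(v)$. They are bounded by $C$ and have conditional variance at most $Cv^2$. By the inequality of Freedman (1975), the total increment exceeds $C(\sqrt{n_0v^2x}+x)$ in absolute value with probability at most $2e^{-x}$. Take $x=A\log n$.
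\end{proof}

We use this lemma for polynomially many functions at once, by a union bound. The next lemma is a version of the classical bound for smooth supports (Korostelev and Tsybakov, 1993).

\begin{lemma}\label{dom}
In the original units, w.h.p., $S\triangle\hat S\subset B(\partial S,Cb^{s+1})\cap B(\partial\hat S,Cb^{s+1})$.
\end{lemma}

\begin{proof}
By rounding $y'$ and the coefficients of $Q$, every slab in $S$ contains one of polynomially many fixed sets of volume at least $cb^{s+d}=cC_0\log n/n$. As $m\ge c$ on $S$, Lemma~\ref{bern} shows that w.h.p.\ all of them are hit, if $C_0$ is large. Then $S$ itself meets the requirements on $\hat S$. Hence $\hat S$ exists, and neither $S\setminus\hat S$ nor $\hat S\setminus S$ contains a slab.

In particular neither set contains a ball of radius $2b$. By the rolling property the two boundaries are within $Cb$ of each other. Near each boundary point, both sets then lie on the same side of graphs $\gamma,\hat\gamma$ over one coordinate hyperplane, with bounded $C^{s+1}$ norms.

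Suppose that $|\gamma-\hat\gamma|(x')\ge Kb^{s+1}$. Let $Q$ be the Taylor polynomial of $\gamma-\hat\gamma$ at $x'$. By Markov's inequality for polynomials, for a large constant $C_2$ we have $|Q|\ge Kb^{s+1}/2$ on some ball of radius $b$ inside $B(x',C_2b)$. On that ball $|\gamma-\hat\gamma|\ge(K/2-C)b^{s+1}$. If $K$ is large, the slab around the Taylor polynomial of $(\gamma+\hat\gamma)/2$ lies between the two graphs, a contradiction.
\end{proof}

From now on, primes mark the objects attached to a second regular pair $(S',f')$. We put $u=f-f'$, so that $g'=e^ug$, and $w_t=r'_t-r_t$.

\begin{lemma}\label{pert}
Suppose that $S\triangle S'\subset B(\partial S,\delta)\cap B(\partial S',\delta)$ with $\delta\le c$. Extend each kernel across its boundary by reflection, and put $\omega=g\ind_S-g'\ind_{S'}$. For $x,y\in S\cap S'$ and $t\le1$,
\begin{equation}\label{duh}
\begin{split}
w_t(x,y)=\int\omega(z)\Big[r'_{t/2}r_{t/2}&+\int_0^{t/2}\big(r'_\tau\dot r_{t-\tau}+\tfrac12\nabla r'_\tau\cdot\nabla r_{t-\tau}\big)d\tau\\
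&+\int_{t/2}^t\big(\dot r'_\tau r_{t-\tau}+\tfrac12\nabla r'_\tau\cdot\nabla r_{t-\tau}\big)d\tau\Big]dz,
\end{split}
\end{equation}
where $r'$ is evaluated at $(x,z)$, $r$ at $(z,y)$, and the gradients are in $z$. Moreover:
\begin{itemize}
\item[a)] If $f=f'$, then $|w_1|\lesssim\delta\log(1/\delta)\,E$.
\item[b)] If $S=S'$, then $\|w_t(\cdot,y)\|_{C^{s+1}(S\cap B(x,1))}\lesssim\|u\|_{C^s(S)}E(x,y)^2$ for $t\in\{1/2,1\}$.
\end{itemize}
\end{lemma}

\begin{proof}
For Lipschitz $\phi$ we have $\int_Sg(\phi\,\dot r+\frac12\nabla\phi\cdot\nabla r)=0$, and likewise with primes. Put $\Xi_0(\tau)=\int_{S'}g'r'_\tau r_{t-\tau}$ and $\Xi_1(\tau)=\int_Sg\,r'_\tau r_{t-\tau}$. The two weak equations give
\[
\frac{d\Xi_0}{d\tau}=\int\omega\big(r'_\tau\dot r_{t-\tau}+\tfrac12\nabla r'_\tau\cdot\nabla r_{t-\tau}\big),\qquad
\frac{d\Xi_1}{d\tau}=\int\omega\big(\dot r'_\tau r_{t-\tau}+\tfrac12\nabla r'_\tau\cdot\nabla r_{t-\tau}\big).
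\]
Also $\Xi_0(0+)=r_t(x,y)$, $\Xi_1(t-)=r'_t(x,y)$ and $\Xi_1-\Xi_0=\int\omega\,r'_\tau r_{t-\tau}$. This proves \eqref{duh}.

a) Let $\tau\le1/2$. For $z\in S\triangle S'$, let $z^*$ be $z$ if $z\in S'$, and its reflection in $\partial S'$ otherwise. By Proposition~\ref{heat}~a), the integrand in \eqref{duh} is at most
\[
C\,E(x,y)\,\tau^{-(d+1)/2}e^{-|x-z^*|^2/(4\tau)}.
\]
Since $z^*\in B(\partial S',\delta)$, its integral in $z$ is at most $CE(x,y)\tau^{-1/2}\min\{1,\delta/\sqrt\tau\}$. Integration in $\tau$ gives $C\delta\log(1/\delta)E$. The range $\tau\ge1/2$ is symmetric, and the first term of \eqref{duh} is $O(\delta E)$.

b) Since $\int G_\tau G_{t-\tau}\,dz=CG_t$, \eqref{duh} gives $|w_t|\lesssim\|u\|_{L^\infty(S)}G_t$. The function $w_t(\cdot,y)$ satisfies the Neumann condition and $(\partial_t-L)w=\frac12\nabla u\cdot\nabla r'$. For times in $[1/4,1]$ and near $x$, the source has parabolic H\"older norm of order $s-1$ at most $C\|u\|_{C^s(S)}E(x,y)^2$. The local Schauder estimate completes the proof.
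\end{proof}

\subsection{Proof of Theorem~\ref{main}: upper bound for short lags}

Let $\Delta\le h_n^2$, so that $\ell\le h=h_n$. We assume only the condition on $q$ in part b). Fix a grid point $x_0\in S^{(3\rho/4)}$, and put
\[
\mathbf b=h^{-d}\iint\mathbf p\,m(x)m(y)\,r_\Delta(x,y)\,dx\,dy,\qquad
\Gamma=h^{-d}\iint\mathbf p\mathbf p^\top m(x)m(y)\,\varphi_\Delta(x-y)\,dx\,dy.
\]

\emph{Bias.} By the Girsanov and Feynman--Kac formulas, $\varphi_\Delta(x-y)H_f(x,y)$ is the kernel of the unreflected diffusion in $\R^d$ with respect to $g$. Let $x,y\in B(x_0,2h)$. By the strong Markov property at the hitting time of $\partial S$ and the Gaussian bounds, this kernel and $r_\Delta$ both differ from the killed kernel by $O(e^{-c/\Delta})$.

In \eqref{FK}, replace $\mathcal V_f\in C^{s-2}$ by its Taylor polynomial at $x_0$ times a smooth cut-off at unit scale. This changes $H_f(x,y)$ by $O(\Delta h^{s-2})=O(h^s)$, and the resulting function has bounded $C^s$ norm. Expanding it at $(x_0,x_0)$ gives a vector $\theta$ with $|\theta|\le C$ and $\theta_1=H_f(x_0,x_0)+O(h^s)$ such that $r_\Delta=\varphi_\Delta\{\mathbf p^\top\theta+O(h^s)\}$ on the support of $\mathbf p$. Hence $\mathbf b=\Gamma\theta+O(h^s)$.

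\emph{Invertibility.} Tile $\R^d$ by cubes $A$ of diameter $\ell/2$. At most $C(h/\ell)^d$ of them meet $B(x_0,h/2)$. These lie in $B(x_0,h)$ and carry $m$-mass at least $ch^d$. By the Cauchy--Schwarz inequality, $\sum_A(\int_Am)^2\ge ch^d\ell^d$ over these cubes. So, as a function of $(\xi,z)\in B(0,1)^2$, the bounded weight $m(x)m(y)$ has integral at least $c$. It therefore exceeds a positive constant on a set whose measure is bounded below. The sublevel sets $\{|Q|\le t\}$ of normalized polynomials of bounded degree have uniformly small measure as $t\to0$. Hence $\Gamma\ge cI$.

\emph{Fluctuations.} Lemma~\ref{bern} with $v^2\lesssim h^d$ gives $|\hat{\mathbf b}-\mathbf b|\lesssim\{\log n/(nh^d)\}^{1/2}=h^s$. Since $n\ell^d\ge\log n$, it also shows that each cube $A$ contains at most $Cn\ell^d$ of the $U_i$, $i\in\mathcal I_1$. The function
\[
y\mapsto\frac1{n_0}\sum_{i\in\mathcal I_1}(\mathbf p\mathbf p^\top)(U_i,y)\,\varphi_\Delta(U_i-y)
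\]
is then bounded by $C$ and supported in $B(x_0,2h)$. By Lemma~\ref{bern} on $\mathcal I_2$, $\hat\Gamma$ is within $Ch^s$ of
\[
\frac1{n_0h^d}\sum_{i\in\mathcal I_1}\int(\mathbf p\mathbf p^\top)(U_i,y)\,\varphi_\Delta(U_i-y)\,m(y)\,dy.
\]
The summands are bounded and vanish unless $U_i\in B(x_0,h)$. By Lemma~\ref{bern} on $\mathcal I_1$, this average is within $Ch^s$ of $\Gamma$. Thus w.h.p., for all grid points of $S^{(3\rho/4)}$,
\begin{equation}\label{Hhat}
|\hat H(x_0)-H_f(x_0,x_0)|\lesssim h^s.
\end{equation}

\emph{Inversion.} Let $x\in S^{(\rho)}$ and $u=f-f_x$. By \eqref{Hhat} and the choice of $f_x$, $|H_f-H_{f_x}|(x_0,x_0)\lesssim h^s$ at the grid points of $B(x,\rho/4)$. Taking logarithms in \eqref{FK},
\[
|u(x_0)|\lesssim h^s+\Delta\,\E\int_0^1\big(|\nabla u|+|\nabla^2u|\big)(x_0+\ell B^0_\tau)\,d\tau.
\]
We have $\ell\sup|B^0|\le\sqrt\ell$ except with probability $O(e^{-c/\ell})$. Apply \eqref{interp} at scale $K\ell$, for a constant $K$, and write $e(R)=\sup_{B(x,R)}|u|$. For $R\le\rho/5$ we get
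\[
e(R)\le C_Kh^s+CK^{-2}e(R+2\sqrt\ell).
\]
Fix $K$ with $CK^{-2}\le1/2$, and iterate $\lfloor\rho/(10\sqrt\ell)\rfloor$ times. This gives $|u(x)|\lesssim h^s+2^{-c/\sqrt\ell}\lesssim h^s$, which proves \eqref{hp} for short lags, and part b). \qed

\subsection{A stability estimate}

In this subsection the lag is $1$, $P=P_1$, and no constant depends on the diameter of $S$. Norms and integrals are over $S$, except that $[u]_s$ is taken over $\R^d$. For Lipschitz $\beta$, put
\[
W\beta(x)=\int w_1(x,y)\beta(y)\,dy,\qquad \mathcal M\beta(x)=\int E(x,y)\big(|\beta|+|\nabla\beta|\big)(y)\,dy.
\]

\begin{proposition}\label{stab}
Let $(S,f)$ and $(S,f')$ be regular, $\eps>0$ and $0<\eta\le\varrho_0\le1$. Suppose that for every Lipschitz $\beta$,
\begin{equation}\label{hyp}
|W\beta|\le\eta\eps\,\mathcal M\beta,\qquad|\nabla W\beta|\le\eps\,\mathcal M\beta\qquad\text{on }S.
\end{equation}
Then
\[
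\|u\|_{C^s(S)}\le C(\eps+[u]_s),\qquad\sup_{S^{(2\varrho_0)}}|u|\le C_{\varrho_0}(\eps+\eta^s[u]_s).
\]
\end{proposition}

The proof uses two lemmas. The first runs the heat equation backwards, approximately.

\begin{lemma}\label{back}
For $\tau\in(0,1]$ and $\theta>0$ there is an operator $\Lambda$ on $L^\infty(S)$, commuting with the semigroup, such that $\|\Lambda\|\le C_{\tau,\theta}$ and $\|P_\tau-\Lambda P\|\le\theta$.
\end{lemma}

\begin{proof}
By Proposition~\ref{heat}~a), $\|LP_t\|\le C/t$ for $t\le2$. So $\|L^jP_t\|=\|(LP_{t/j})^j\|\le(Cj/t)^j$. Hence $t\mapsto P_t$ extends holomorphically, with norm at most $2$, to the complex $c\tau$-neighbourhood of $[\tau,2]$. Let $\gamma$ map the unit disc conformally onto this neighbourhood, with $\gamma(0)=2$ and $\gamma'(0)>0$. The Taylor series of $z\mapsto P_{\gamma(z)}$ at $0$ converges at $\gamma^{-1}(\tau)$ at a geometric rate that does not depend on $(S,f)$. Its partial sums are linear combinations, with fixed coefficients, of the operators $L^jP_2=(L^jP)P$.
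\end{proof}

The second lemma produces solutions whose gradients generate all vector fields tangent to the boundary. Alberti et al.\ (2024) use finitely many eigenfunctions in a related way on interior sets. Replacing $F$ by $\tanh F$, we may assume that $\|F\|_{C^{s+1}}\le C$ and $|F|+|\nabla F|\ge c$. Then $F\asymp\min\{1,\operatorname{dist}(\cdot,\partial S)\}$ on $S$. For a $C^1$ vector field $Z$ on $S$ that is tangent to $\partial S$, define the lift
\[
\bar Z=\big(Z,\ Z\cdot\nabla F/F\big)\in\R^{d+1}.
\]
The numerator vanishes on $\partial S$, so the quotient extends to $S$ with the loss of one derivative.

\begin{lemma}\label{frame}
There are functions $\zeta_j$ with $\|\zeta_j\|_{C^s}\le C$ and maps $\mathbf a_j:S\to\R^{d+1}$, $0\le j\le4d$, such that
\[
Z=\sum_j(\mathbf a_j\cdot\bar Z)\,\nabla P\zeta_j
\]
for every such $Z$. The $\mathbf a_j$ are bounded by $C$ in $C^1(S)$, and by $C_{\varrho_0}$ in $C^2(S^{(\varrho_0)})$.
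\end{lemma}

\begin{proof}
Every lift at $x$ lies in the hyperplane $\mathcal H_x$ orthogonal to the unit vector $\mathbf e(x)$ proportional to $(\nabla F,-F)(x)$. Let $\phi$ range over the $2d$ functions $\sin x_i,\cos x_i$, whose gradients span $\R^d$ uniformly. Let the $\Phi_j$ be the functions
\[
F^2/2,\qquad \phi F^2,\qquad \phi-F\,\frac{\nabla\phi\cdot\nabla F}{F^2+|\nabla F|^2}.
\]
They are bounded in $C^s$ and satisfy the Neumann condition.

We claim that the lifts of their gradients span $\mathcal H_x$ uniformly in $x$. On $\partial S$, the first function has lift $(0,|\nabla F|^2)$, and the gradients of the third family are the tangential parts of the $\nabla\phi$. This proves the claim on $\partial S$. The lifts are uniformly H\"older because $s>2$, so it also holds in a collar of width $c$. Outside the collar $F\ge c$, and the claim follows from $F^2\nabla\phi=\nabla(\phi F^2)-2\phi\nabla(F^2/2)$.

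Put $\zeta_j=P_\tau\Lambda\Phi_j$, with $\Lambda$ from Lemma~\ref{back}. By Proposition~\ref{heat}, $\|\zeta_j\|_{C^s}\le C_{\tau,\theta}$ and
\[
\|P\zeta_j-\Phi_j\|_{C^2}\le\|P_\tau(\Lambda P-P_\tau)\Phi_j\|_{C^2}+\|P_{2\tau}\Phi_j-\Phi_j\|_{C^2}\lesssim\theta/\tau+\tau^c.
\]
Choose $\tau$ small, and then $\theta$ small. The lifts $Y_j$ of $\nabla P\zeta_j$ then still span $\mathcal H_x$ uniformly, so $\Sigma=\sum_jY_jY_j^\top+\mathbf e\mathbf e^\top\ge cI$. Take $\mathbf a_j=\Sigma^{-1}Y_j$. As $\Sigma\mathbf e=\mathbf e$ and $\mathbf e\perp\bar Z$, we get $\sum_j(\mathbf a_j\cdot\bar Z)Y_j=\bar Z$. The bounds on $\mathbf a_j$ follow from $\|P\zeta_j\|_{C^{s+1}}\le C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{stab}]
We work with the weak norm $\|u\|_-=\sup_{0<\tau\le1}\sqrt\tau\,\|P_\tau u\|_\infty$.

\emph{Step 1: what the weak norm controls.} For $\chi\in C^2(S)$, with inner products in $L^2(g)$,
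\[
\langle u,\chi\rangle=\langle Pu,P\chi\rangle-2\int_0^1\langle P_\tau u,LP_\tau\chi\rangle\,d\tau.
\]
Proposition~\ref{heat}~a) gives $\|LP_\tau\chi\|_1\lesssim\|\chi\|_1/\tau$. Green's formula and the trace inequality give $\|LP_\tau\chi\|_1\lesssim\|L\chi\|_1+\|\nabla\chi\|_{L^1(\partial S)}\lesssim\|\chi\|_{W^{2,1}}$. Split the integral at $\tau=\|\chi\|_1/\|\chi\|_{W^{2,1}}$, and absorb $g$ into $\chi$. We obtain
\begin{equation}\label{N1}
\Big|\int u\chi\Big|\lesssim\|u\|_-\,\|\chi\|_1^{1/2}\|\chi\|_{W^{2,1}}^{1/2}.
\end{equation}
Let $\gamma=\min\{s-2,1/2\}$. By extension and mollification, a function with $\|\chi\|_{C^{s-1}}\le1$ supported in a ball of radius $d$ is a sum of functions $\chi_j$, $j\ge0$, supported in a ball of radius $C$, with $\|\chi_j\|_\infty\lesssim2^{-j(1+\gamma)}$ and $\|\chi_j\|_{C^2}\lesssim2^{j(1-\gamma)}$. Summing \eqref{N1} and using a partition of unity, we get for every $\chi\in C^{s-1}(S)$
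\begin{equation}\label{N2}
\Big|\int u\chi\Big|\lesssim\|u\|_-\sum_{z\in\mathbb Z^d}\|\chi\|_{C^{s-1}(S\cap B(z,d))}.
\end{equation}
For $x\in S$ and $\varrho\le1$, take a smooth kernel at scale $\varrho$, supported in a ball inside $S\cap B(x,\varrho)$, that reproduces the value at $x$ of polynomials of degree $\lfloor s\rfloor$. Applying \eqref{N1} to it gives
\begin{equation}\label{N3}
\|u\|_\infty\lesssim\|u\|_-/\varrho+\varrho^s[u]_s.
\end{equation}

\emph{Step 2: reversibility.} The form $\int g\nabla\alpha\cdot\nabla P\zeta$ is symmetric in $\alpha$ and $\zeta$. This is the reversible case of a moment condition of Hansen and Scheinkman (1995). Write the same symmetry for $(g',P')$ and the functions $\alpha e^{-u}$, $\zeta e^{-u}$. Since $P'(\zeta e^{-u})=P\zeta+W(g\zeta)$, subtracting the two identities gives
\begin{equation}\label{rev}
\begin{split}
\int g\alpha\,\nabla u\cdot\nabla P\zeta={}&\int g\zeta\,\nabla u\cdot\nabla P\alpha+\int g(\nabla\alpha-\alpha\nabla u)\cdot\nabla W(g\zeta)\\
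&-\int g(\nabla\zeta-\zeta\nabla u)\cdot\nabla W(g\alpha).
\end{split}
\end{equation}
Let $\alpha$ be Lipschitz and $\|\zeta\|_{C^s}\le C$. We bound the three terms on the right.
\begin{itemize}
\item By the Neumann condition, the first equals $-\int u\,\dv(g\zeta\nabla P\alpha)$. By \eqref{N2} and Proposition~\ref{heat}~a), it is $O(\|u\|_-\|\alpha\|_1)$.
\item By \eqref{hyp}, the second is $O(\eps\|\alpha\|_{W^{1,1}})$. If $\alpha\in C^2$ vanishes near $\partial S$, integration by parts shows that it is also $O(\eta\eps\|\alpha\|_{W^{2,1}})$.
\item After integration by parts, the third is bounded by a constant times the sum of the $L^1(S)$ and $L^1(\partial S)$ norms of $W(g\alpha)$. So it is $O(\eta\eps\|\alpha\|_{W^{1,1}})$.
\end{itemize}
Take $\zeta=\zeta_j$ and $\alpha=\mathbf a_j\cdot\bar Z$ from Lemma~\ref{frame}, and sum over $j$. For $C^2$ fields $Z$ we get
\begin{align}
\Big|\int g\,Z\cdot\nabla u\Big|&\le C\big(\|u\|_-\|\bar Z\|_1+\eps\|\bar Z\|_{W^{1,1}}\big)&&\text{if $Z$ is tangent to }\partial S,\label{K1}\\
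\Big|\int g\,Z\cdot\nabla u\Big|&\le C_{\varrho_0}\big(\|u\|_-\|Z\|_1+\eta\eps\|Z\|_{W^{2,1}}\big)&&\text{if $Z$ is supported in }S^{(\varrho_0)}.\label{K2}
\end{align}

\emph{Step 3: reduction to $Pu$.} Take $Z=\nabla r_\tau(x,\cdot)$, for which $\int gZ\cdot\nabla u=-2\partial_\tau P_\tau u(x)$. Proposition~\ref{heat}~a) gives $\|\bar Z\|_1\lesssim\tau^{-1}$ and $\|\bar Z\|_{W^{1,1}}\lesssim\tau^{-3/2}$. Indeed, at distance more than $c\sqrt\tau$ from $\partial S$ we use $F\gtrsim\sqrt\tau$. At smaller distances we write the quotient by $F$ as an average of derivatives along the normal, and use the bounds on $\nabla^2r_\tau$ and $\nabla^3r_\tau$. By \eqref{K1}, $\|\partial_\tau P_\tau u\|_\infty\lesssim\|u\|_-\tau^{-1}+\eps\tau^{-3/2}$. Integrating from $\tau$ to $1$,
\[
\sqrt\tau\,\|P_\tau u\|_\infty\le C\sqrt\tau\log(e/\tau)\,\|u\|_-+C\eps.
\]
For $\tau$ below a small constant $\tau_0$, the coefficient of $\|u\|_-$ is at most $1/2$. For $\tau\ge\tau_0$, apply Lemma~\ref{back}, with time $\tau_0/2$, to the function $P_{\tau_0/2}u$:
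\[
\|P_\tau u\|_\infty\le\|P_{\tau_0}u\|_\infty\le\theta\sqrt{2/\tau_0}\,\|u\|_-+C_\theta\|Pu\|_\infty.
\]
With $\theta$ small, the two cases give $\|u\|_-\lesssim\eps+\|Pu\|_\infty$.

\emph{Step 4: conservation of mass.} Both $r_1(x,\cdot)g$ and $r'_1(x,\cdot)g'$ integrate to $1$. Hence $v=e^u-1$ satisfies $Pv=-Wg'$, and $\|Pv\|_\infty\lesssim\eps$. Optimizing \eqref{N3} over $\varrho$ gives $\|u\|_\infty\lesssim\|u\|_-^{s/(s+1)}$. Since $|u-v|\lesssim u^2$, Step 3 yields
\begin{equation}\label{boot}
\|u\|_-\le C\eps+C\|u\|_-^{2s/(s+1)}.
\end{equation}
The function $v$ is bounded and Lipschitz. By Lemma~\ref{back},
\[
\|v\|_\infty\le\|v-P_\tau v\|_\infty+\|P_\tau v\|_\infty\le C\sqrt\tau+C\theta+C_{\tau,\theta}\,\eps.
\]
So if $\eps$ is below a suitable constant, then $\|u\|_-\le\|u\|_\infty$ is small enough for the last term of \eqref{boot} to be absorbed, and $\|u\|_-\lesssim\eps$. For larger $\eps$ this bound is trivial. The first assertion now follows from \eqref{N3} and \eqref{interp} with $\varrho=1$.

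\emph{Step 5: interior points.} Let $K$ be a smooth even kernel supported in $B(0,1)$ that reproduces polynomials of degree $\lfloor s\rfloor$, and let $K_t=t^{-d}K(\cdot/t)$. Then
\[
K_\eta-K_{\varrho_0}=\dv Z_0,\qquad Z_0(z)=\int_\eta^{\varrho_0}\frac zt\,K_t(z)\,dt,
\]
with $\|Z_0\|_1\lesssim1$ and $\|Z_0\|_{W^{2,1}}\lesssim1/\eta$. For $x\in S^{(2\varrho_0)}$, apply \eqref{K2} to $Z=Z_0(\cdot-x)/g$, and \eqref{N1} to $K_{\varrho_0}(\cdot-x)$. This gives $|K_\eta*u(x)|\le C_{\varrho_0}\eps$. Finally, $|u-K_\eta*u|\lesssim\eta^s[u]_s$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}: upper bound for long lags}

We use the rescaled units of Section~\ref{long} and work on the event of Lemma~\ref{dom}. The boundary error is $\delta=Cb^{s+1}/\ell$. Since $b$ is polynomially smaller than $h_n\le h$, we have $\delta\log(1/\delta)=o(\sigma)$ and $\delta=o(\eta)$. Also $1/n\le\sigma\to0$. For large $n$, no constant below depends on $\eta_0$ until the last line.

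\emph{Step 1: the true $f$ fits the data.} Let $\bar r$ be the kernel of $(\hat S,f)$ at time $1$. Apply Lemma~\ref{bern} on $\mathcal I_2$, using \eqref{scaled}. W.h.p., for every $A\in\mathcal P_J$, every monomial $Q$ of $A$ of degree at most $4D$, and every $y\in\hat S$,
\begin{equation}\label{emp}
\Big|\int Q\,(d\hat m-m\,d\mu)\Big|\lesssim\sigma\mu(A),\qquad
\Big|\int Q\,\bar r(\cdot,y)\,(d\hat m-m\,d\mu)\Big|\lesssim\sigma\mu(A)E(x_A,y).
\end{equation}
The second bound is first obtained for $y$ in a $1/n$-net, and then extended by the gradient bound on $\bar r$.

Each $A\in\mathcal P_J$ contains a ball of radius $c\eta$ on which $m\ge c$. So the Gram matrix of the monomials of $A$ of degree at most $2D$ is at least $c\mu(A)I$ under $m\,d\mu$, and by \eqref{emp} also under $\hat m$. Hence \eqref{quad} has a solution with bounded coefficients in these monomials, and $|\hat\mu|(A)\lesssim\mu(A)$.

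Let $\kappa$ be a test function on $A\times A'$, and abbreviate $\mathsf v=\mu(A)\mu(A')\gtrsim\eta^d$ and $\mathsf E=E(x_A,x_{A'})$. The summands of $\mathcal T(\kappa)$ are bounded and have second moment at most $C\ell^d\mathsf v\mathsf E^2$. By Lemma~\ref{bern} on $\mathcal I_3$, w.h.p., for all $\kappa$,
\[
\Big|\mathcal T(\kappa)-\iint\kappa\,r_1\,(am)(x)\,(am)(y)\,dx\,dy\Big|\lesssim\mathsf v(\sigma\mathsf E+\sigma^2).
\]
In the integral, replace $r_1$ by $\bar r$, using Lemma~\ref{pert}~a). Then replace $m\,d\mu$ by $d\hat m$ in one variable at a time, using \eqref{emp} on each cell of $\mathcal P_J$. Each replacement costs $O(\mathsf v\sigma\mathsf E)$. Therefore $\mathcal C(f)\le C$, and so $\mathcal C(\hat f)\le C$.

\emph{Step 2: the two kernels are close on the sparse grid.} From now on the domain is $\hat S$, $f'=\hat f$, $u=f-\hat f$ and $w=r'_1-\bar r$. Put
\[
\eps_1=\sigma+\eta^{s+1}\|u\|_{C^s(\hat S)}.
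\]
By Step 1 and the bound $|w|\lesssim E^2$,
\[
\Big|\iint\kappa w\,d\hat\mu\,d\hat\mu\Big|\lesssim\mathsf v\min\{\sigma\mathsf E+\sigma^2,\mathsf E^2\}\le2\mathsf v\sigma\mathsf E.
\]
By Lemma~\ref{pert}~b), on each cell of $\mathcal P_J$ the function $w(\cdot,y)$ is within $C\eps_1E$ of a polynomial of degree $D$. By \eqref{quad} and the symmetry of $w$, we may replace $\hat\mu$ by $\mu$ in each variable at cost $O(\mathsf v\eps_1\mathsf E)$.

Let $\Pi_j$ be the orthogonal projection of $L^2(\hat S,\mu)$ onto the functions that are polynomials of degree at most $D$ on each cell of $\mathcal P_j$, and let $\Pi_{-1}=0$. These operators act cell by cell and are uniformly bounded in the supremum norm. We have shown that
\begin{equation}\label{grid}
|(\Pi_i\otimes\Pi_j)w|\lesssim\eps_1E\qquad(i+j\le J).
\end{equation}

\emph{Step 3: verification of \eqref{hyp}.} With all kernels on the right taken at time $1/2$ and on the domain $\hat S$, the Chapman--Kolmogorov equation gives
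\[
w(x,y)=\int\big[w(x,z)g'(z)r'(z,y)+r(x,z)(g'-g)(z)r'(z,y)+r(x,z)g(z)w(z,y)\big]dz.
\]
Each term is a product of a function of $x$ and a function of $y$. Their local $C^{s+1}$ norms are bounded by Proposition~\ref{heat}~a) and Lemma~\ref{pert}~b). Hence
\begin{equation}\label{mixed}
\big|\big((I-\Pi_i)\otimes(I-\Pi_j)\big)w\big|\lesssim2^{-(i+j)(s+1)}\|u\|_{C^s(\hat S)}\,E\qquad(-1\le i,j\le J).
\end{equation}
For $0\le j\le J$, let $w^{(j)}=(I\otimes(\Pi_j-\Pi_{j-1}))w$. In the first variable write $I=\Pi_{J-j}+(I-\Pi_{J-j})$. Then \eqref{grid} and \eqref{mixed} give $|w^{(j)}|\lesssim\eps_1E$. By \eqref{mixed}, the same bound holds for $w-\sum_jw^{(j)}=(I\otimes(I-\Pi_J))w$.

For $j\ge1$, the function $w^{(j)}(x,\cdot)$ has mean zero on each cell of $\mathcal P_{j-1}$. The local Poincar\'e inequality in $L^1$ gives
\[
\Big|\int w^{(j)}(x,y)\beta(y)\,dy\Big|\lesssim2^{-j}\eps_1\,\mathcal M\beta(x)
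\]
for $j$ larger than a constant. For the other $j$ this bound is immediate. Summing, $|W\beta|\lesssim\eps_1\mathcal M\beta$. By Lemma~\ref{pert}~b), the $C^{s+1}$ norm of $W\beta$ near $x$ is at most $C\|u\|_{C^s(\hat S)}\mathcal M\beta(x)$. So \eqref{interp} at scale $\eta$ gives $|\nabla W\beta|\lesssim(\eps_1/\eta)\mathcal M\beta$. Thus \eqref{hyp} holds with $\eps=C\eps_1/\eta$.

\emph{Step 4: conclusion.} Let $\varrho_0=\rho/(4\sqrt M)$, with the original $M$, and take $\eta_0\le\varrho_0$. By \eqref{scaled}, $[u]_s\lesssim\ell^s$. The first assertion of Proposition~\ref{stab} gives
\[
\eps\le C\sigma/\eta+C\eta^s\ell^s+C\eta^s\eps.
\]
As $\eta\le\eta_0$, a small choice of $\eta_0$ allows us to absorb the last term. The rescaled image of $S^{(\rho)}$ lies in $\hat S^{(2\varrho_0)}$. On it, the second assertion gives $|u|\lesssim\sigma/\eta+(\eta\ell)^s\lesssim h^s=\psi_n(\Delta)$. \qed

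\subsection{Proof of Theorem~\ref{lower}}

The null hypothesis has $S=B(0,1)$, $g$ constant and $q\equiv q_1:=(1+q_0)/2$. Fix a smooth non-zero $\zeta_0$ supported in the open unit ball, and put $\epsilon=c_1h^s$. For a ball $\mathcal B=B(z_0,h)\subset B(0,1/2)$, define
\[
\zeta(x)=\epsilon h\,\zeta_0\Big(\frac{x-z_0}h\Big),\qquad v=\partial_1\zeta,\qquad g'=g(1+v),\qquad q'=\frac{q_1}{1+v}.
\]
For small $c_1$ this alternative belongs to $\Theta$, and $q'g'=qg$. We shall prove that the laws of the data satisfy
\begin{equation}\label{KL}
\operatorname{KL}(\mathbb P',\mathbb P)\lesssim\epsilon^2h^dN(h).
\end{equation}
This suffices. There are $K\ge2$ disjoint balls $\mathcal B$, with $\log K\ge c\log(1/h)$. The corresponding densities and the null density are $c\epsilon$ apart on $S^{(\rho)}$. For small $c_1$, \eqref{KL} and the hypothesis on $h$ bound each divergence by $\frac1{10}\log K$. Under these conditions Theorem 2.5 of Tsybakov (2009) gives $\mathcal R\ge c\epsilon$.

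\emph{Step 1: the kernels.} Let $t\le1$. As $S$ is convex, $\varphi_t(\cdot-y)$ is a subsolution of the Neumann heat equation, so $r_t(x,y)\ge c\varphi_t(x-y)$. Put $\|\phi\|_*^2=\iint_{S\times S}\phi^2/r_t$. We claim that
\begin{equation}\label{chi}
\|r'_t-r_t\|_*\lesssim\epsilon h^{d/2}\min\{1,h/\sqrt t\}.
\end{equation}
Use \eqref{duh}, with $\omega=-g\,\partial_1\zeta$. For $\tau\le t/2$, let $\vartheta=\min\{1,h/\sqrt\tau\}$ and $\mathcal J(x,y)=\int_{\mathcal B}G_\tau(x,z)G_{t-\tau}(z,y)\,dz$. We can bound the integral in $z$ at time $\tau$ either directly or after one integration by parts. By Proposition~\ref{heat}~a), the better of the two bounds is $C\epsilon\vartheta(\tau t)^{-1/2}\mathcal J$.

The product $G_\tau G_{t-\tau}$ is a constant times $G_t(x,y)$ times a Gaussian density in $z$ with variance of order $\tau$. So $\mathcal J\lesssim\vartheta^dG_t$, and
\[
\|\mathcal J\|_*^2\lesssim\vartheta^d\int_{\mathcal B}\iint G_\tau(x,z)G_{t-\tau}(z,y)\,e^{|x-y|^2/(6t)}\,dx\,dy\,dz\lesssim\vartheta^dh^d.
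\]
By Minkowski's inequality, the times $\tau\le t/2$ contribute at most
\[
C\epsilon h^{d/2}\int_0^{t/2}(\tau t)^{-1/2}\min\{1,h/\sqrt\tau\}^{1+d/2}\,d\tau\lesssim\epsilon h^{d/2}\min\{1,h/\sqrt t\}.
\]
The times $\tau\ge t/2$ are symmetric. The first term of \eqref{duh} is at most $C\epsilon\vartheta\mathcal J$ with $\tau=t/2$. This proves \eqref{chi}.

\emph{Step 2: moving the lost locations.} Let $R_i\in\{0,1\}$ indicate the success of attempt $i$. A lost location has sub-probability density $g(1-q_1)$ under the null and $g(1-q_1+v)$ under the alternative. The map
\[
\Psi(x)=x+\frac{\zeta(x)}{1-q_1}\,e_1
\]
is a diffeomorphism of $S$, equal to the identity outside $\mathcal B$, with Jacobian $1+v/(1-q_1)$. So it carries the second density to the first. It moves points by at most $C\epsilon h$.

Call attempt $i$ \emph{isolated} if the gaps adjacent to it are at least $h^2$. Under the null, put $Z_i=(R_i,X_{t_i})$. Under the alternative, use the same definition, except that $Z_i=(0,\Psi(X_{t_i}))$ if $i$ is isolated and $R_i=0$. In both cases $(Z_i)$ is a Markov chain, and the data are the same function of it. By the data processing inequality and the chain rule,
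\begin{equation}\label{chain}
\operatorname{KL}(\mathbb P',\mathbb P)\le C\epsilon^2h^d+\sum_{i<n}\chi_i^2,
\end{equation}
where the first term accounts for $Z_1$, and $\chi_i^2$ is the chi-square divergence between the two laws of $(Z_i,Z_{i+1})$.

\emph{Step 3: the pairs.} Let $\pi_0$ be the null law of $Z_i$, and $t=\Delta_i$. With respect to $\pi_0\otimes\pi_0$, the pair has density $r_t$ under the null and $\varpi_i\varpi_{i+1}\tilde r_t$ under the alternative. Here $\tilde r_t$ is $r'_t$ evaluated at the positions before they were moved. The marginal density $\varpi_i$ equals $1$ if $i$ is isolated, and $1+O(\epsilon)\ind_{\mathcal B}$ otherwise.

Let $t\le1$. A position in the pair can be moved only if $t\ge h^2$, and then by less than $\sqrt t$. By Proposition~\ref{heat}~a),
\[
|\tilde r_t-r'_t|\lesssim\epsilon\min\{1,h/\sqrt t\}\,\big(\ind_{\mathcal B}(x)+\ind_{\mathcal B}(y)\big)\,t^{-d/2}e^{-0.3|x-y|^2/t}.
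\]
The function $(\varpi_i\varpi_{i+1}-1)\tilde r_t$ obeys the same bound without the minimum. Since $r_t\ge c\varphi_t$, these bounds and \eqref{chi} give
\begin{equation}\label{cases}
\chi_i^2\lesssim\epsilon^2h^{d+2}/t\ \text{ if $i$ and $i+1$ are isolated},\qquad\chi_i^2\lesssim\epsilon^2h^d\ \text{ in all cases}.
\end{equation}

Let $t>1$, so that $r_t\ge c$. Suppose first that both attempts are isolated. The kernels $r_t$ and $\tilde r_t$ then define two self-adjoint Markov semigroups on the same space $L^2(\pi_0)$. Both have norm at most $e^{-\lambda_0t}$ on functions of mean zero. Write $t=j\tau$ with $j=\lceil t\rceil$, so that $\tau\in(1/2,1]$. Telescoping in the Hilbert--Schmidt norm,
\[
\|\tilde r_t-r_t\|_{L^2(\pi_0\otimes\pi_0)}\le je^{-\lambda_0(t-1)}\|\tilde r_\tau-r_\tau\|_{L^2(\pi_0\otimes\pi_0)}\lesssim te^{-\lambda_0t}\epsilon h^{d/2+1}.
\]
Hence $\chi_i^2\lesssim\epsilon^2h^{d+2}e^{-\lambda_0t}/t$. If one of the attempts is not isolated, the alternative density changes by $O(\epsilon)(\ind_{\mathcal B}(x)+\ind_{\mathcal B}(y))$, because $r'_t$ and its gradient are bounded. So the second bound in \eqref{cases} still holds.

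The number of pairs that contain a non-isolated attempt is at most three times the number of gaps shorter than $h^2$. Each such gap contributes at least $e^{-\lambda_0}$ to $N(h)$. Summing in \eqref{chain} proves \eqref{KL}. \qed

\subsection{Proof of Theorem~\ref{main}: lower bound}

All gaps are at least $\Delta/M^2$, so $N(h)\le\min\{n,\,1+M^2nh^2/\Delta\}$. Take $h=c_2\psi_n(\Delta)^{1/s}$ with $c_2\le1$. Then $h^{2s+d}N(h)\le1+Cc_2\log n$, whereas $\log(1/h)\ge c\log n$. For small $c_2$, Theorem~\ref{lower} gives $\mathcal R\ge c\psi_n(\Delta)$. \qed

\subsection{Proofs of Corollaries~\ref{design} and~\ref{core}}

\emph{Corollary~\ref{design}.} a) The first claim follows from Theorem~\ref{lower} and $N(h)\le n$. Suppose that $\mathcal R\le Ah_n^s$. Take $h=A'h_n$, with $A'$ so large that the conclusion of Theorem~\ref{lower} fails. Its hypothesis then fails too, so $N(h)\ge3c_An$ for some $c_A>0$. The gaps longer than $h^2/c_A$ contribute at most $c_An$ to $N(h)$, and each other gap contributes at most $1$. Hence at least $c_An$ gaps are at most $h^2/c_A$.

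b) This schedule has $\delta_2\ge1$ and $(\log n/n)^{2/d}\le\Delta\le h_n^2$, so Theorem~\ref{main} applies.

c) All gaps are at least $1$, so $N(h)\le1+nh^2$. Apply Theorem~\ref{lower} with $h=c(\log n/n)^{1/(2s+d+2)}$. If $T\ge\lambda_0^{-1}n\log n$, then $N(h)\le2$, and we may take $h=1/10$. \qed

\medskip
\emph{Corollary~\ref{core}.} Use the estimator for $\rho/2$ in place of $\rho$, and let $\eps=C\psi_n(\Delta)$ be the bound in \eqref{hp}.

a) At a point of $\partial\{\hat g>\lambda\}\cap S^{(\rho)}$ we have $|g-\lambda|\le\eps$. The gradient line of $g$ through it reaches $\{g=\lambda\}$ within length $\eps/a$. Conversely, the gradient line through a point of $\{g=\lambda\}$ reaches the levels $\lambda\pm2\eps$ within length $2\eps/a$. So it crosses $\partial\{\hat g>\lambda\}$, inside $S^{(2\rho)}$.

b) Let $h=\psi_n(\Delta)^{1/s}$, and let $K$ be the kernel of Step 5 in the proof of Proposition~\ref{stab}. The estimator $\frac12(\nabla K_h)*\log\hat g$ has risk $O(\eps/h+h^{s-1})=O(h^{s-1})$ on $S^{(\rho)}$. The drifts of the hypotheses used for the lower bound are $ch^{s-1}$ apart, which gives the converse. \qed

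\end{document}
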